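\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\z}{\mathbf z}
\newcommand{\nr}[1]{\|#1\|_{2,\rho}}
\newcommand{\nz}[1]{\|#1\|_{\mathbf z}}

\title{Optimal and Tuning-Free Learning through\\ Multiscale Empirical Gain Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Feng and Wu proved convergence rates for empirical gain maximization (EGM) under a $(1+\epsilon)$-moment condition and a polynomial entropy bound, with a scale parameter tuned to both. We introduce a multiscale form of EGM that needs neither assumption and reads its scales from the data. For every strongly mean-calibrated gain function, every bounded hypothesis space and every integrable response, it satisfies an error bound that we match, up to a constant factor, with a lower bound for all estimators. The same scheme is therefore minimax optimal, at each prescribed confidence level and with no logarithmic loss, in every model defined by upper bounds on covering numbers and on convex moments of the noise, conditional or not. Under the assumptions of Feng and Wu with entropy exponent $q$, the squared error has exponent $\min\{\frac{\epsilon}{1+\epsilon},\frac{2\epsilon}{1+\epsilon+q\epsilon}\}$ for $\epsilon\le1$ and $\min\{\frac{1+\epsilon}{3+\epsilon},\frac2{2+q}\}$ for $\epsilon>1$, with a logarithmic factor exactly when the two entries coincide. This improves their rates for all $\epsilon$ and $q$, and removes the bottleneck they found for the triweight, Cauchy and Gaussian gains.
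\end{abstract}

\section{Introduction, Motivation, and Preliminaries}

This paper is about learning a conditional mean when the response may be heavy-tailed and the learner does not know how heavy. Let $(X,Y)$ have law $\rho$ on $\cX\times\mathbb R$, where $\cX\subset\mathbb R^d$ and $\E|Y|<\infty$, and write
\[
Y=f^\star(X)+\xi,\qquad f^\star(X)=\E(Y|X).
\]
The noise $\xi$ may depend on $X$ in any way. Given an i.i.d.\ sample $\z=\{(x_i,y_i)\}_{i=1}^n$ and a hypothesis space $\cH$, the EGM scheme of Feng and Wu \cite{FW} returns
\begin{equation}\label{egm}
f_{\z,\sigma}\in\arg\max_{f\in\cH}\frac1n\sum_{i=1}^np_\sigma(y_i-f(x_i)),
\end{equation}
where $p_\sigma$ is a unimodal gain function of scale $\sigma$. Tukey regression, truncated least squares, Geman--McClure regression and maximum correntropy are the cases of the triweight, Epanechnikov, Cauchy and Gaussian gains.

\subsection{Problem Formulation}

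We keep the setting of \cite{FW}. The space $\cH$ is a nonempty set of bounded continuous functions with finite diameter $\Delta$ in the supremum norm. Its covering number $\cN(\cH,\eta)$ is the least number of closed balls of radius $\eta$ in that norm, centered in $\cH$, that cover it. The gain is always \emph{strongly mean-calibrated}: $p_\sigma(r)=\psi(r^2/\sigma^2)$, where
\begin{equation}\label{gain}
r\mapsto\psi(r^2)\text{ is $L_1$-Lipschitz},\qquad \psi'\text{ is $L_2$-Lipschitz on }[0,1),\qquad c_0:=-\psi'(0)>0.
\end{equation}
All four gains above qualify. A gain with $L_2=0$, such as the Epanechnikov gain, is \emph{exactly} mean-calibrated.

The main theorem of \cite{FW} bounds the squared $L^2$ error of $f_{\z,\sigma}$ when $\log\cN(\cH,\eta)\le c\eta^{-q}$, $\E|Y|^{1+\epsilon}<\infty$ and $f^\star$ is bounded. If $f^\star\in\cH$ and $\sigma$ is tuned to $\epsilon$ and $q$, it gives the rate $n^{-\epsilon/((1+\epsilon)(1+q))}$ for $\epsilon\le1$. The rate stops improving at $n^{-2/(3(1+q))}$ once $\epsilon\ge3$, unless the gain is exactly mean-calibrated. We ask for the best possible bound of this kind, and for a way to attain it without knowledge of the noise.

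\subsection{Motivating Scenarios}

Earlier work can be sorted by what it assumes about the noise.

\begin{description}
\item[Scenario I: An Unconditional Moment.] This is the setting of \cite{FW} and of the companion study of Huber regression \cite{FWhuber}. A similar saturation is reported for correntropy in \cite{Feng}. Here the noise may concentrate on the small part of $\cX$ where two hypotheses differ.

\item[Scenario II: Conditional Moments.] Least squares is analyzed under independent noise by Han and Wellner \cite{HW} and under bounded conditional variance by Kuchibhotla and Patra \cite{KP}. Ding, Li and Xue \cite{DLX} allow infinite variance and $q\ge2$. Huber regression is treated for neural networks in \cite{FGZ,DLX}, and for kernel spaces under a square integrable conditional moment in \cite{FW25}. Li and Neykov \cite{LN} find the minimax rate of star-shaped classes under contamination, given a known bound on the conditional variance and access to a norm equivalent to that of $L^2(\rho_X)$.

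\item[Scenario III: No Prescribed Moment.] The $\ell_1$-estimator of Baraud and Maillard \cite{BM} adapts to an unknown moment of order in $[1,2]$. Its guarantees concern expected $\ell_1$ loss, fixed design and VC-type conditions. For a single real mean, Dang, Lee, Song and Valiant \cite{DLSV} give matching upper and lower bounds around every integrable distribution. We seek a result in their spirit for regression.
\end{description}

\subsection{Objectives and Contributions}

Our objective is one scheme and one bound for all three scenarios. The contributions are as follows.
\begin{itemize}
\item We define multiscale EGM, whose only inputs are the sample, $\cH$, the gain and the confidence level. Theorem~\ref{upper} bounds its error by the approximation error plus a quantity $\Psi$, assuming only $\E|Y|<\infty$ and $\Delta<\infty$.
\item For every $\cH$ and $\rho$, Theorem~\ref{lower} constructs a problem with no larger covering numbers and no heavier noise on which every estimator has error at least of order $\Psi$.
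\item Theorem~\ref{rates} deduces the exact minimax rate for all $\epsilon$ and $q$, over a range of conditions running from Scenario I to Scenario II. Proposition~\ref{single} shows that \eqref{egm} itself cannot attain these rates in general, so some change of the scheme is necessary.
\end{itemize}

Several ingredients are borrowed. Estimation by pairwise tests goes back to Le Cam and Birg\'e, see \cite{Birge}, and was developed for heavy-tailed regression by Lugosi and Mendelson \cite{LM}. Bounded-influence estimation of means with exponential confidence is in the spirit of Catoni \cite{Catoni}. Our scale equation is the censored second-moment equation of tuning-free Huber regression \cite{WZZZ}. Nets of doubling log-cardinality come from generic chaining \cite{Tal}, and stopping a chain at a point-dependent level comes from bracketing arguments \cite{Oss}. The lower bound combines Assouad's method with a bounded tilt of the noise, as in \cite{DLSV}. The new step is to split each comparison into disjoint regions, one per resolution, that vote separately. The lower bound can imitate disjoint regions, which is why the two bounds meet.

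\subsection{Roadmap and Notation}

Section~\ref{first} describes what limits \eqref{egm}. Section~\ref{form} defines the new scheme and Section~\ref{sober} states the results. Sections~\ref{further} and~\ref{conclusion} discuss their scope, and the appendix contains the proofs.

We write $\rho_X$ for the law of $X$, $\nr{\cdot}$ for the norm of $L^2(\rho_X)$, $\|\cdot\|_r$ for the norm of $L^r(\rho)$, and $\nz w^2=\frac1n\sum_iw(x_i)^2$. The confidence level is $1-\delta$, and throughout
\[
t=\log(1/\delta)\in[2,n].
\]
Constants hidden in $\lesssim$ and $\asymp$ never depend on $n$ or $\delta$.

\section{A First Look at the Limits of a Single Scale}\label{first}

The scheme \eqref{egm} has two weaknesses. First, one number $\sigma$ controls both the bias and the influence of large responses. The influence of an observation on a comparison of $f$ with $g$ is proportional to $\sigma|f(x)-g(x)|$, so a larger scale is affordable where $f$ and $g$ are close. Second, a hypothesis may collect enough gain by fitting noise at a fine resolution to pay for a gross error elsewhere. The next proposition makes this precise. The phenomenon was found for least squares by Birg\'e and Massart \cite{BiMa}.

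\begin{proposition}\label{single}
Let $\cX$ be infinite and $q>2$. For all large $n$ there are $\cH$ with $\log\cN(\cH,\eta)\le\eta^{-q}$ for all $\eta>0$, and $\rho$ with $|Y|\le1$ and $f^\star\in\cH$, such that with probability at least $1/2$, for all $\sigma\ge1$, every solution of \eqref{egm} satisfies $\nr{f_{\z,\sigma}-f^\star}^2\gtrsim n^{-1/q}$.
\end{proposition}

The optimal rate here is $n^{-2/(2+q)}$, which is faster. Thus no choice of $\sigma$ in the range considered in \cite{FW}, even a data-dependent one, is optimal.

\section{Formulating Multiscale Empirical Gain Maximization}\label{form}

\subsection{Comparing Hypotheses at the Coarsest Possible Resolution}

Put $k_j=2^jt$ and $u_j=k_j/n$, and let $J$ be the least $j\ge0$ with $k_j\ge n$. Then $1\le u_J<2$ and $\sum_{j\le J}u_j<4$. Define the nonincreasing sequence
\[
\eta_{-1}=\Delta,\qquad \eta_j=\inf\{\eta>0:\log\cN(\cH,\eta)\le k_j\}\quad(0\le j\le J).
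\]
Fix maps $\pi_j:\cH\to\cH$ taking at most $e^{k_j}$ values, with $\|f-\pi_jf\|_\infty\le2\eta_j$ for all $f$. If $\eta_j=0$, then $\cH$ has at most $e^{k_j}$ elements and $\pi_j$ is the identity.

For $f,g\in\cH$ and $0\le j\le J$, set $d_j=\pi_jg-\pi_jf$ and
\begin{equation}\label{regions}
A_j=\{x:|d_j(x)|>8\eta_j\text{ and }|d_l(x)|\le8\eta_l\text{ for all }0\le l<j\},\qquad w_j=d_j\I_{A_j}.
\end{equation}
So $A_j$ is the region where level $j$ is the first to separate $f$ from $g$. These regions are disjoint, and they do not change when $f$ and $g$ are exchanged.

\subsection{Letting the Data Set the Scales}

At level $j$, define
\begin{equation}\label{V}
V(x,y)=|w_j(x)|\max\{|y-\pi_jf(x)|,\,|y-\pi_jg(x)|\},\qquad V_i=V(x_i,y_i),
\end{equation}
and
\begin{equation}\label{tau}
\hat\tau=\inf\Big\{\tau>0:\sum_{i=1}^n\min\{1,V_i^2/\tau^2\}\le8k_j\Big\}.
\end{equation}
An observation with $x_i\in A_j$ receives the scale $\sigma_i=\hat\tau/|w_j(x_i)|$. The advantage of $f$ over $g$ in empirical gain on $A_j$ is
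\[
S_j(f,g)=\frac1n\sum_{i:\,x_i\in A_j}\sigma_i^2\Big[p_{\sigma_i}\big(y_i-\pi_jf(x_i)\big)-p_{\sigma_i}\big(y_i-\pi_jg(x_i)\big)\Big],
\]
with $S_j(f,g)=0$ if $\hat\tau=0$. Note that $S_j(g,f)=-S_j(f,g)$.

\begin{definition}[Multiscale EGM]
The multiscale EGM estimator is
\begin{equation}\label{megm}
f_\z\in\arg\min_{f\in\cH}D(f),\qquad D(f)=\max_{g\in\cH}\sum_{j=0}^J\nz{w_j}^2\,\I_{\{S_j(f,g)\le0\}}.
\end{equation}
\end{definition}

In words, $f$ is charged for each region where it fails to gain more than its rival, in proportion to their squared distance there. Only the finitely many patterns $(\pi_jf)_{j\le J}$ matter. Hence the extrema are attained and $f_\z$ can be chosen measurably.

To see the link with \eqref{egm}, suppose that $\eta_0=0$ and replace all $\sigma_i$ by a common $\sigma$. Only $A_0$ can then be nonempty, $S_0$ is $\sigma^2$ times the difference of the empirical gains, and a unique solution of \eqref{egm} has $D=0$.

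\section{A Sober Look at Multiscale Empirical Gain Maximization}\label{sober}

\subsection{Which Perturbations Can the Noise Hide?}

Without a moment assumption we need another measure of the size of the noise. For an integrable $W=W(X,Y)$ and $u>0$, let
\[
K_u(W)=\sup\big\{\E(|W|\theta):\ \theta=\theta(X,Y)\in[0,1],\ \E\theta^2\le u\big\}.
\]
This is the dual form of the classical $K$-functional of the pair $(L^1,L^2)$. It is a seminorm, it is monotone in $|W|$, and H\"older's inequality gives
\begin{equation}\label{Kp}
K_u(W)\le u^{1-1/p}\|W\|_p\qquad(1\le p\le2).
\end{equation}

\begin{definition}\label{hidden}
A family $(h_0,\dots,h_J)$ of measurable functions on $\cX$ is \emph{hidden} if at most one of them is nonzero at each point and, for every $j$,
\[
\|h_j\|_\infty\le\eta_{j-1}\qquad\text{and}\qquad\nr{h_j}^2\le K_{u_j}(\xi h_j).
\]
We set
\[
\Lambda=\sup_{(h_j)\text{ hidden}}\sum_{j=0}^J\nr{h_j}^2,\qquad\Gamma=\sum_{j=0}^Ju_j\eta_{j-1}^2,\qquad\Psi(\cH,\rho)=\Lambda+\Gamma.
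\]
\end{definition}

The second condition says that the signal carried by $h_j$ is below the noise level of a comparison made at confidence $1-e^{-k_j}$. The term $\Gamma$ is present even without noise, and accounts for parts of $\cX$ that the sample misses.

\subsection{Distribution-Free Learning with Multiscale EGM}

\begin{theorem}\label{upper}
Let $\E|Y|<\infty$ and $\Delta<\infty$, and let the gain satisfy \eqref{gain}. With probability at least $1-\delta$,
\begin{equation}\label{main}
\nr{f_\z-f^\star}^2\le C\Big(\inf_{f\in\cH}\nr{f-f^\star}^2+\Psi(\cH,\rho)\Big),
\end{equation}
where $C$ depends only on $L_1/c_0$ and $L_2/c_0$. On the same event, \eqref{main} remains true if any $\lfloor t\rfloor$ observations are replaced by arbitrary points before $f_\z$ is computed.
\end{theorem}

For the converse we need to compare noises. Let $(X',Y')$ have law $\rho'$ and noise $\xi'$. We write $\rho'\preceq\rho$, and call the noise of $\rho'$ \emph{no heavier}, if
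\[
\E\,\Phi_2\big(\E[\Phi_1(|\xi'|)\,|\,X']\big)\le\E\,\Phi_2\big(\E[\Phi_1(|\xi|)\,|\,X]\big)
\]
for all convex nondecreasing $\Phi_1,\Phi_2:[0,\infty)\to[0,\infty)$, where $\Phi_2(\infty)$ is understood as a limit. For instance, every bound on $\E|\xi|^r$ with $r\ge1$ then passes to $\xi'$ with the same constant. Taking $\Phi_2(x)=(x-a)_+$ shows the same for almost sure bounds on $\E(|\xi|^r|X)$.

\begin{theorem}\label{lower}
Let $\cX$ be infinite, and let $\cH$ and $\rho$ be as in Theorem~\ref{upper}. There is a finite hypothesis space $\cH'$, with $\cN(\cH',\eta)\le\cN(\cH,\eta)$ for all $\eta>0$, that has the following property. For every estimator $\hat f$ there is a law $\rho'\preceq\rho$, with regression function $f'\in\cH'$, under which
\[
\Pr\Big\{\|\hat f-f'\|_{2,\rho'}^2\ge2^{-21}\,\Psi(\cH,\rho)\Big\}>\delta.
\]
\end{theorem}

A \emph{model} $\mathcal P$ is a collection of pairs $(\cH,\rho)$ with $f^\star\in\cH$. Call it \emph{hereditary} if, along with $(\cH,\rho)$, it contains every such pair $(\cH',\rho')$ with $\cN(\cH',\cdot)\le\cN(\cH,\cdot)$ and $\rho'\preceq\rho$. Its minimax error $\mathcal R(\mathcal P)$ is the infimum of those $r$ for which some estimator, knowing $\mathcal P$, $\cH$ and $\delta$, achieves $\Pr\{\nr{\hat f-f^\star}^2>r\}\le\delta$ throughout $\mathcal P$. The two theorems immediately give the following.

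\begin{corollary}\label{universal}
If $\cX$ is infinite, every hereditary model satisfies
\[
2^{-21}\sup_{\mathcal P}\Psi\le\mathcal R(\mathcal P)\le C\sup_{\mathcal P}\Psi.
\]
The upper bound is achieved by \eqref{megm}, which does not depend on $\mathcal P$.
\end{corollary}

\subsection{Case Studies and Applications}

We now evaluate $\Psi$ under the usual conditions.

\begin{assumption}\label{cap}
For some $c,q>0$ and all $\eta>0$, $\log\cN(\cH,\eta)\le c\eta^{-q}$.
\end{assumption}

\begin{assumption}\label{mom}
For some $\epsilon,v_0>0$ and $s\in[1+\epsilon,\infty]$, the function $v(x)=\E(|\xi|^{1+\epsilon}|X=x)^{1/(1+\epsilon)}$ satisfies $\|v\|_s\le v_0$.
\end{assumption}

The moment condition of \cite{FW} corresponds to $s=1+\epsilon$, that of \cite{FW25} to $s=2(1+\epsilon)$, and a bounded conditional moment to $s=\infty$. Put
\[
\alpha=\min\Big\{\frac\epsilon{1+\epsilon},\frac12\Big\},\qquad\gamma=\max\Big\{\alpha+\frac1s,\frac12\Big\},\qquad\beta=\frac\alpha\gamma,\qquad q_\star=\frac{2\gamma-1}\alpha.
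\]

\begin{theorem}\label{rates}
Under Assumptions~\ref{cap} and~\ref{mom}, with probability at least $1-\delta$,
\[
\nr{f_\z-f^\star}^2\lesssim\inf_{f\in\cH}\nr{f-f^\star}^2+R,
\]
where
\[
R=\Big(\frac{\log(1/\delta)}n\Big)^{\beta}+n^{-\frac{2\alpha}{1+\alpha q}}+\Big(\frac{\log n}n\Big)^{\beta}\I_{\{q=q_\star\}}.
\]
If $\cX$ is infinite, the model defined by the two assumptions has $\mathcal R(\mathcal P)\asymp R$. The constants depend only on $c,q,\epsilon,s,v_0$ and the gain.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcc}
\toprule
Moment & Mean-calibration & Feng and Wu \cite{FW} & Theorem~\ref{rates}\\
\midrule
$0<\epsilon\le1$ & strong or exact & $\frac{\epsilon}{(1+\epsilon)(1+q)}$ & $\min\{\frac\epsilon{1+\epsilon},\frac{2\epsilon}{1+\epsilon+q\epsilon}\}$\\
$\epsilon>1$ & exact & $\frac{\epsilon(1+\epsilon)}{(q+\epsilon+q\epsilon)(1+\epsilon)+2\epsilon}$ & $\min\{\frac{1+\epsilon}{3+\epsilon},\frac2{2+q}\}$\\
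$\epsilon\ge3$ & strong & $\frac2{3(1+q)}$ & $\min\{\frac{1+\epsilon}{3+\epsilon},\frac2{2+q}\}$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/n$ in the squared error when $\E|Y|^{1+\epsilon}<\infty$ and $\delta$ is fixed.}\label{table}
\end{table}

We add some comments on these rates.
\begin{itemize}
\item In each row of Table~\ref{table}, both entries of the minimum exceed the earlier exponent. For strongly mean-calibrated gains with $1<\epsilon<3$, optimizing the error bound of \cite{FW} gives at most the exponent in the second row. The improvement is thus polynomial for all $\epsilon,q>0$. At $\epsilon=q=1$, for example, $n^{-1/4}$ becomes $n^{-1/2}$.
\item The rate is the same for every gain satisfying \eqref{gain}, and its exponent tends to $1$ as $\epsilon\to\infty$ and $q\to0$. There is no bottleneck at $2/3$, and exact calibration brings no advantage.
\item For $s=\infty$ and fixed $\delta$, the exponent is $2\alpha/(1+\alpha q)$. Without an extra interpolation inequality, the least squares bound of \cite{DLX} corresponds to the exponent $\min\{\frac2{2+q},\frac1q,\frac\epsilon{1+\epsilon}\}$, up to logarithms. For $\epsilon<1$ ours is the harmonic mean of the last two entries. For $\epsilon\ge1$ it is the classical $2/(2+q)$.
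\item At $q=q_\star$, order $\log n$ resolutions contribute equally. The resulting logarithm is necessary even when all parameters are known, so adaptation to the noise costs only a constant.
\end{itemize}

\section{Further Insights and Perspectives}\label{further}

Theorem~\ref{upper} is informative even when no moment of order above one exists. Fix $0\le l\le J$ and a hidden family. Its supports are disjoint, so weights $\theta$ for the levels $j\le l$ can be glued into a single weight with $\E\theta^2\le2u_l$. The levels $j>l$ contribute at most $\eta_l^2$ to $\Lambda$ and $4\eta_l^2$ to $\Gamma$. Hence, for every $T>0$,
\[
\Psi\le\Delta K_{2u_l}(\xi)+2u_l\Delta^2+5\eta_l^2,\qquad K_u(\xi)\le T\sqrt u+\E\big(|\xi|\I_{\{|\xi|>T\}}\big).
\]
Fix $\delta$, and take $k_l\asymp\sqrt n$ and $T=n^{1/8}$. Then $\Psi\to0$ for every totally bounded $\cH$ and every integrable $Y$. Under Assumption~\ref{cap} and $\E[|\xi|\log^a(e+|\xi|)]<\infty$ with $a>0$, we get $\Psi\lesssim(\log n)^{-a}$.

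The results have limits. The estimator depends on $\delta$, and we do not claim that it can be computed efficiently. We also make no optimality claim about the number of outliers tolerated. Finally, optimality is relative to covering numbers in the supremum norm, the complexity measure of \cite{FW}. A particular class with a particular design may be easier than these numbers suggest. The local $L^2$ entropy bounds of \cite{LN} capture such effects under bounded conditional variance and are not implied by ours.

\section{Conclusion}\label{conclusion}

Comparing empirical gains region by region, with scales taken from the data, gives a scheme that is minimax optimal in all hereditary models at once. In the setting of \cite{FW} it attains the exact rate for every moment order and entropy exponent, with any strongly mean-calibrated gain and without knowing the moment order.

\appendix
\section*{Appendix: Lemmas and Collected Proofs}
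\setcounter{section}{1}

\subsection{Lemmas}

The first lemma is Bernstein's inequality; see \cite[Section 2.8]{BLM}.

\begin{lemma}\label{bern}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with $|Z_1|\le B$ and $\E Z_1^2\le\nu$. For $x>0$ and either sign,
\[
\Pr\Big\{\pm\sum_i(Z_i-\E Z_i)>\sqrt{2n\nu x}+Bx/3\Big\}\le e^{-x}.
\]
\end{lemma}

\begin{lemma}\label{geom}
For $f,g\in\cH$, the objects in \eqref{regions} satisfy:
\begin{enumerate}
\item[(a)] $\|w_j\|_\infty\le16\eta_{j-1}$;
\item[(b)] $|f-\pi_jf|\le|w_j|/4$ on $A_j$;
\item[(c)] $(f-g)^2\le\frac94\sum_jw_j^2+144\eta_J^2$ on $\cX$.
\end{enumerate}
As $f$ and $g$ vary, the triple $(\pi_jf,\pi_jg,A_j)$ takes at most $e^{4k_j}$ values.
\end{lemma}

\begin{proof}
We have $|d_j-(g-f)|\le4\eta_j$ everywhere. For $j\ge1$ this gives $|d_j|\le|d_{j-1}|+8\eta_{j-1}\le16\eta_{j-1}$ on $A_j$. Since $|d_0|\le\Delta$, (a) follows. On $A_j$ we have $8\eta_j<|w_j|$, which gives (b) and $|f-g|\le\frac32|w_j|$. Outside all the regions, $|d_J|\le8\eta_J$ and so $|f-g|\le12\eta_J$. This proves (c). The triple is determined by $(\pi_lf,\pi_lg)_{l\le j}$, and $2\sum_{l\le j}k_l\le4k_j$.
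\end{proof}

The next lemma shows that the data-driven scales turn the gain into an accurate estimate of a difference of square losses. Put $C_1=33+(8L_1+16L_2)/c_0$.

\begin{lemma}\label{score}
Fix $j$ and $f,g\in\cH$. Let $V$ be as in \eqref{V}, and let
\[
U(x,y)=\big[(y-\pi_jg(x))^2-(y-\pi_jf(x))^2\big]\I_{A_j}(x).
\]
With probability at least $1-5e^{-6k_j}$, the following hold for the sample and for every modification of it in at most $t$ observations:
\begin{align}
|S_j(f,g)-c_0\E U|&\le c_0C_1K_{u_j}(V),\label{scorebound}\\
\big|\nz{w_j}^2-\nr{w_j}^2\big|&\le\tfrac12\nr{w_j}^2+2304\,u_j\eta_{j-1}^2.\label{normbound}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $j$ from $k,u,w,A,S$. Note that $V$ is integrable, $|U|\le2V$, and $t\le k$.

For \eqref{normbound}, apply Lemma~\ref{bern} to $w^2$ with $B=256\eta_{j-1}^2$, $\nu=B\nr w^2$ and $x=6k$. A modification changes $\nz w^2$ by at most $uB$. So outside an event of probability $2e^{-6k}$, the left side of \eqref{normbound} is at most
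\[
\sqrt{12uB}\,\nr w+3uB\le\tfrac12\nr w^2+9uB.
\]

We turn to \eqref{scorebound}. If $K_u(V)=0$, then $V=0$ almost surely. At most $t$ of the $V_i$ are then nonzero after modification, so $\hat\tau=0$ and $S=0=\E U$. Otherwise put
\[
\tau_0=K_u(V)/u,\qquad\theta=\min\{1,V/\tau_0\}.
\]
We claim that
\begin{equation}\label{theta}
\E\theta^2\le u\qquad\text{and}\qquad\E(V\theta)\le u\tau_0.
\end{equation}
Suppose that $\E\theta^2=\lambda^2u$ with $\lambda>1$. Then $\theta/\lambda$ is allowed in the definition of $K_u$, so $\lambda^2u\le\E(V\theta)/\tau_0\le\lambda u$, a contradiction. Thus $\theta$ itself is allowed, and \eqref{theta} follows.

Let $Z=U\I_{\{V\le\tau_0\}}$. By \eqref{theta}, we have $|Z|\le2\tau_0$, $\E Z^2\le4u\tau_0^2$ and $|\E Z-\E U|\le2u\tau_0$. Apply Lemma~\ref{bern} with $x=6k$ to $\theta^2$ and to $Z$. Outside an event of probability $3e^{-6k}$, the clean sample satisfies $\sum_i\theta_i^2\le7k$ and $|\sum_iZ_i-n\E Z|\le11k\tau_0$, where subscripts denote values at $(x_i,y_i)$. Every modified sample then satisfies
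\begin{equation}\label{two}
\sum_i\theta_i^2\le8k,\qquad\Big|\sum_iZ_i-n\E U\Big|\le17k\tau_0.
\end{equation}
The first inequality gives $\hat\tau\le\tau_0$.

If $\hat\tau=0$, then at most $8k$ of the $V_i$ are nonzero, so $|nS-c_0\sum_iZ_i|\le16c_0k\tau_0$. If $\hat\tau>0$, then $\sum_i\min\{1,V_i^2/\hat\tau^2\}\le8k$ by continuity. Let $T_i$ be the term of $nS$ belonging to $x_i\in A$. At most $8k$ indices have $V_i\ge\hat\tau$. For them, \eqref{gain} gives
\[
|T_i-c_0Z_i|\le L_1\sigma_i|w(x_i)|+2c_0\tau_0\le(L_1+2c_0)\tau_0.
\]
For the other indices in $A$, we have $Z_i=U_i$, and both residuals divided by $\sigma_i$ are at most $V_i/\hat\tau<1$ in absolute value. The mean value theorem gives $T_i=-\psi'(\zeta_i)U_i$ with $0\le\zeta_i\le V_i^2/\hat\tau^2$. Since $|U_i|\le2\tau_0$,
\[
|T_i-c_0Z_i|\le2L_2\tau_0V_i^2/\hat\tau^2,
\]
and these bounds sum to at most $16L_2k\tau_0$. Also $Z_i=0$ when $x_i\notin A$. In all cases, therefore,
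\[
\Big|nS-c_0\sum_iZ_i\Big|\le(8L_1+16L_2+16c_0)k\tau_0.
\]
Together with \eqref{two} and $k\tau_0=nK_u(V)$, this proves \eqref{scorebound}.
\end{proof}

For the lower bounds, write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the following standard facts \cite[Chapter 2]{Tsy}. Applying a common map does not increase $H$. The two error probabilities of any test between $P^n$ and $Q^n$ sum to at least
\begin{equation}\label{testing}
\max\Big\{1-\sqrt n\,H(P,Q),\ \tfrac12\big(1-H^2(P,Q)/2\big)^{2n}\Big\}.
\end{equation}
Let $m_0=1$ and $m_j=\lfloor k_j/4\rfloor\ge k_j/8$ for $j\ge1$. Let $\mathcal I=\{(j,i):0\le j\le J,\ 1\le i\le m_j\}$.

\begin{lemma}\label{cube}
Let $h_{j,i}$, $(j,i)\in\mathcal I$, be continuous functions with disjoint supports and $\|h_{j,i}\|_\infty\le\eta_{j-1}/4$. For $\omega\in\{\pm1\}^{\mathcal I}$, let $\rho_\omega$ have a fixed marginal $\mu$ and regression function $f_\omega=\sum\omega_{j,i}h_{j,i}$. Suppose that
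\begin{equation}\label{hell}
H^2(\rho_\omega,\rho_{\omega'})\le\frac{u_j}{32m_j}\quad\text{whenever $\omega$ and $\omega'$ differ only at }(j,i).
\end{equation}
Then $\cH'=\{f_\omega\}$ satisfies $\cN(\cH',\cdot)\le\cN(\cH,\cdot)$. With $\Sigma=\sum\|h_{j,i}\|_{L^2(\mu)}^2$, every estimator satisfies $\Pr\{\|\hat f-f_\omega\|_{L^2(\mu)}^2\ge\Sigma/16\}>\delta$ under some $\rho_\omega$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Suppose first that $\eta<\eta_{j-1}$ for some $j\in\{1,\dots,J\}$, and take the largest such $j$. Changing signs at levels above $j$ moves $f_\omega$ by at most $\eta$. Since $t\ge2$,
\[
\log\cN(\cH',\eta)\le\sum_{l\le j}m_l\le1+(2^j-1)t/2\le k_{j-1}<\log\cN(\cH,\eta).
\]
If there is no such $j$, only the sign at level $0$ matters. Then $\cN(\cH',\eta)=1$ if $\eta\ge\Delta/2$, and $\cN(\cH',\eta)\le2\le\cN(\cH,\eta)$ if $\eta<\Delta/2$.

For the second claim assume $\Sigma>0$. Let $\hat\omega_{j,i}$ be the sign of $\int\hat fh_{j,i}\,d\mu$, with value $1$ at zero. Expanding the square on each support gives
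\[
\|\hat f-f_\omega\|_{L^2(\mu)}^2\ge\sum_{(j,i)\in\mathcal I}\|h_{j,i}\|_{L^2(\mu)}^2\,\I_{\{\hat\omega_{j,i}\ne\omega_{j,i}\}}.
\]
If level $0$ carries at least half of $\Sigma$, take two sign vectors differing only there. By \eqref{testing}, under one of them $\hat\omega_{0,1}$ is wrong with probability at least
\[
\tfrac14(1-u_0/64)^{2n}\ge\tfrac14e^{-t/16}>e^{-t}.
\]
Otherwise draw $\omega$ uniformly. For $j\ge1$, \eqref{hell} gives $nH^2\le1/4$, so each $\hat\omega_{j,i}$ is wrong with probability at least $1/4$. Consider the proportion of wrong signs at levels $j\ge1$, weighted by $\|h_{j,i}\|_{L^2(\mu)}^2$. It lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7>e^{-2}\ge\delta$, and the same holds for some fixed $\omega$.
\end{proof}

Whenever we pick finitely many distinct points of $\cX$ below, we attach to each point $x$ a continuous $\varphi_x:\cX\to[0,1]$ with $\varphi_x(x)=1$. We choose these functions with disjoint supports.

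\subsection{Proof of Proposition \ref{single}}

Choose $b\in(0,1/4]$ with $8L_2b^2\le c_0$. Put $m=100n$ and $h=m^{-1/q}/2$, and let $n$ be so large that $h\le b$. Pick distinct points $z_0,\dots,z_m$. Give $z_0$ the mass $a=h/(50b)$ and spread the rest evenly. Let $Y=0$ at $z_0$ and $Y=\pm b$ with equal probabilities elsewhere, so that $f^\star=0$. Take
\[
\cH=\{0\}\cup\Big\{b\varphi_{z_0}+h\sum_{k=1}^m\omega_k\varphi_{z_k}:\omega\in\{\pm1\}^m\Big\}.
\]
The covering number is $1$ for $\eta\ge b$, at most $2$ for $\eta\ge2h$, and always at most $e^m$. Hence $\log\cN(\cH,\eta)\le\eta^{-q}$.

The expected number of observations at an already visited $z_k$, $k\ge1$, is at most $n/200$. By Markov's inequality, with probability at least $1/2$ there are at most $n/50$ such repeats and at most $4an\le0.08n$ observations at $z_0$. There are then at least $0.9n$ first visits to $z_1,\dots,z_m$. Let $f$ be a nonzero hypothesis whose signs agree with the responses at these first visits.

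For $\sigma\ge1$ and $|r|,|r'|\le2b$, the quantity $\sigma^2[p_\sigma(r)-p_\sigma(r')]$ equals $r'^2-r^2$ times a factor in $[c_0/2,3c_0/2]$. So $n\sigma^2$ times the difference between the empirical gains of $f$ and $0$ is at least
\[
0.9n\cdot\frac{c_0}2bh-\frac n{50}\cdot\frac{3c_0}2\cdot3bh-4an\cdot\frac{3c_0}2b^2=0.24\,c_0bhn>0.
\]
Thus $0$ does not solve \eqref{egm}. Every other hypothesis has squared error at least $ab^2=bh/50\gtrsim n^{-1/q}$.\qed

\subsection{Proof of Theorem \ref{upper}}

\noindent\textbf{Step 1}: \emph{The good event.} Inequalities \eqref{scorebound} and \eqref{normbound} depend on $f,g$ only through $(\pi_jf,\pi_jg,A_j)$. By Lemmas~\ref{geom} and~\ref{score}, they hold for all $j,f,g$ and all modified samples, except with probability at most
\[
\sum_{j\ge0}5e^{-2k_j}\le\frac{5e^{-2t}}{1-e^{-2t}}\le e^{-t}=\delta.
\]
We work on this event, and fix $f\in\cH$ with $\nr{f-f^\star}<\infty$. If there is no such $f$, there is nothing to prove.

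\medskip
\noindent\textbf{Step 2}: \emph{Levels at which $f$ does not win.} Let $g\in\cH$, and put $e_j=\nr{(f-f^\star)\I_{A_j}}$. Since $U=w_j^2-2w_j(Y-\pi_jf)$ and $\E(\xi|X)=0$, Lemma~\ref{geom}(b) gives
\[
\E U=\nr{w_j}^2-2\E[w_j(f-\pi_jf)]-2\E[w_j(f^\star-f)]\ge\tfrac12\nr{w_j}^2-2e_j\nr{w_j}.
\]
It also gives $V\le|w_j|\big(|\xi|+|f^\star-f|+\frac54|w_j|\big)$. Using \eqref{Kp} with $p=1$ and $p=2$, and then Lemma~\ref{geom}(a),
\[
K_{u_j}(V)\le K_{u_j}(\xi w_j)+e_j\nr{w_j}+20\sqrt{u_j}\,\eta_{j-1}\nr{w_j}.
\]
Suppose that $S_j(f,g)\le0$. Then $\E U\le C_1K_{u_j}(V)$ by \eqref{scorebound}. The last two displays show that at least one of the following holds:
\begin{align}
\nr{w_j}^2&\le4C_1K_{u_j}(\xi w_j),\label{alt1}\\
\nr{w_j}&\le4(2+C_1)e_j+80C_1\sqrt{u_j}\,\eta_{j-1}.\label{alt2}
\end{align}

\medskip
\noindent\textbf{Step 3}: \emph{Summing over levels.} Put $h_j=w_j/(4C_1)$ at the levels where \eqref{alt1} holds, and $h_j=0$ at the others. The regions are disjoint and $4C_1\ge16$, so this family is hidden. These levels therefore contribute at most $16C_1^2\Lambda$ to $\sum_j\nr{w_j}^2$. Disjointness also gives $\sum_je_j^2\le\nr{f-f^\star}^2$. So the levels satisfying \eqref{alt2} contribute at most a constant times $\nr{f-f^\star}^2+\Gamma$. By \eqref{normbound}, and since $g$ was arbitrary,
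\begin{equation}\label{Dbound}
D(f)\lesssim\nr{f-f^\star}^2+\Lambda+\Gamma.
\end{equation}

\medskip
\noindent\textbf{Step 4}: \emph{Conclusion.} Take $g=f_\z$. At each level at least one of $S_j(f,g)$ and $S_j(g,f)$ is nonpositive. Hence
\[
\sum_j\nz{w_j}^2\le D(f)+D(f_\z)\le2D(f).
\]
Also $\eta_J^2\le u_J\eta_{J-1}^2\le\Gamma$. Lemma~\ref{geom}(c) and \eqref{normbound} now give $\nr{f_\z-f}^2\lesssim D(f)+\Gamma$. Combine this with \eqref{Dbound} and the triangle inequality, and take the infimum over $f$. All constants depend only on $C_1$.\qed

\subsection{Proof of Theorem \ref{lower}}

We give two constructions that satisfy Lemma~\ref{cube} and $\rho_\omega\preceq\rho$. The first has $\Sigma=2^{-10}\Gamma$ and the second has $\Sigma\ge2^{-16}\Lambda$. One of them has $\Sigma/16\ge2^{-21}\Psi$, which proves the theorem.

\medskip
\noindent\textbf{Step 1}: \emph{The term $\Gamma$.} Pick distinct points $x_{j,i}$ with masses $u_j/(64m_j)$. Their total mass is below $1/16$, and we put the rest on one more point. Let $h_{j,i}=\eta_{j-1}\varphi_{x_{j,i}}/4$ and $Y'=f_\omega(X')$. The noise is zero, so $\rho_\omega\preceq\rho$. The left side of \eqref{hell} is at most twice the mass of $x_{j,i}$, and $\Sigma=2^{-10}\Gamma$.

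\medskip
\noindent\textbf{Step 2}: \emph{Discretizing a hidden family.} Choose a hidden family with $\sum_j\nr{h_j}^2\ge\Lambda/2$. Let $(X,Y)\sim\rho$, and let $T$ be an independent uniform variable on $[0,1]$. Fix $j$ with $\nr{h_j}>0$, and write $\eta=\eta_{j-1}$ and $A=\{h_j\ne0\}$. Choose $\theta_j\in[0,1]$ with $\E\theta_j^2\le u_j$ and $\E(|\xi h_j|\theta_j)\ge\nr{h_j}^2/2$. Put
\[
g=\E(|\xi|\theta_j\,|\,X)\,\I_A(X),\qquad\text{so that}\qquad\E(g|h_j|)\ge\nr{h_j}^2/2.
\]
Write $g_B=\E(g|B)$ for an event $B$. We claim that there is a finite collection $\mathcal B_j$ of disjoint events, determined by $(X,T)$ and contained in $\{X\in A\}$, with $\Pr(B)>0$ and $g_B>0$, such that
\begin{equation}\label{blocks}
\sum_{B\in\mathcal B_j}\Pr(B)\min\{g_B,\eta\}^2\ge\nr{h_j}^2/128.
\end{equation}

Suppose first that $\E(g|h_j|\I_{\{g\le\eta\}})\ge\nr{h_j}^2/4$. By Cauchy--Schwarz, $\E(g^2\I_{\{g\le\eta\}})\ge\nr{h_j}^2/16$. Among the non-null events $\{2^{-l-1}\eta<g\le2^{-l}\eta\}$, $l\ge0$, take finitely many that carry at least half of this expectation. On each of them $g/2\le g_B\le\eta$, so \eqref{blocks} holds.

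Otherwise, $G:=\E(g\I_{\{g>\eta\}})\ge\nr{h_j}^2/(4\eta)$. We have $\Pr(g>\eta)\le\min\{G/\eta,\rho_X(A)\}$. By continuity in $r$, some event $B=\{g>\eta\}\cup\{X\in A,\ T\le r\}$ has probability exactly $\min\{G/\eta,\rho_X(A)\}$. Then $g_B\ge G/\Pr(B)\ge\eta$. Since $\nr{h_j}^2\le\eta^2\rho_X(A)$, we also have $\eta^2\Pr(B)\ge\nr{h_j}^2/4$. So $\mathcal B_j=\{B\}$ proves the claim.

If $\nr{h_j}=0$, let $\mathcal B_j$ be empty. Events from different levels are disjoint, because the $h_j$ have disjoint supports.

\medskip
\noindent\textbf{Step 3}: \emph{Tilting the sign of the noise.} Pick distinct points $x_{B,i}$ for $B\in\mathcal B_j$ and $1\le i\le m_j$, and one more point $x_*$. Let $N=(N_j)$ be independent of $(X,Y,T)$, with $N_j$ uniform on $\{1,\dots,m_j\}$. If none of the events occurs, set $(X',Y')=(x_*,0)$. If $B\in\mathcal B_j$ occurs and $N_j=i$, set
\[
X'=x_{B,i},\qquad Y'=\tfrac12|\xi|\,\zeta,
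\]
where $\zeta\in\{\pm1\}$ is a random sign with
\[
\E(\zeta\,|\,X,Y,T,N)=\frac{\omega_{j,i}}8\min\Big\{1,\frac{\eta_{j-1}}{g_B}\Big\}\theta_j.
\]
Let $\rho_\omega$ be the law of $(X',Y')$. Its marginal does not depend on $\omega$, and its regression function is $\sum\omega_{j,i}h_{j,i}$ with
\[
h_{j,i}=\frac1{16}\sum_{B\in\mathcal B_j}\min\{g_B,\eta_{j-1}\}\,\varphi_{x_{B,i}}.
\]
Thus $\|h_{j,i}\|_\infty\le\eta_{j-1}/4$, and \eqref{blocks} gives $\Sigma\ge2^{-16}\Lambda$.

Two random signs with means $\pm\lambda$ have $H^2=2(1-\sqrt{1-\lambda^2})\le2\lambda^2$. Flipping $\omega_{j,i}$ changes only the conditional law of $\zeta$, and only when $N_j=i$ and an event of $\mathcal B_j$ occurs. The left side of \eqref{hell} is therefore zero if $\mathcal B_j$ is empty, and otherwise at most $2\E\theta_j^2/(64m_j)\le u_j/(32m_j)$.

\medskip
\noindent\textbf{Step 4}: \emph{The noise is no heavier.} Since $|Y'|\le|\xi|/2$, we have $|\xi'|\le\frac12|\xi|+\frac12\E(|\xi|\,|\,X')$. Convexity and Jensen's inequality give
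\[
\E[\Phi_1(|\xi'|)\,|\,X']\le\E[\Phi_1(|\xi|)\,|\,X']=\E\big[\E[\Phi_1(|\xi|)\,|\,X]\,\big|\,X'\big].
\]
The equality holds because $X'$ is a function of $(X,T,N)$, and $(T,N)$ is independent of $(X,Y)$. Apply $\Phi_2$, use Jensen's inequality again, and take expectations. This gives $\rho_\omega\preceq\rho$.\qed

\subsection{Proof of Theorem \ref{rates}}

The model is hereditary: take $\Phi_1(x)=x^{1+\epsilon}$, with $\Phi_2(x)=x^{s/(1+\epsilon)}$ if $s<\infty$ and $\Phi_2(x)=(x-v_0^{1+\epsilon})_+$ if $s=\infty$. By Theorem~\ref{upper} and Corollary~\ref{universal}, it suffices to show that the assumptions imply $\Psi\lesssim R$, and that $\sup_{\mathcal P}\Lambda\gtrsim R$. We will use $\frac12\le\gamma\le1$, $\beta\le1$ and $1+\alpha q_\star=2\gamma$. Put
\[
m=n^{\alpha q/(1+\alpha q)},\qquad\text{so that}\qquad m^{-1/q}=(m/n)^\alpha=n^{-\alpha/(1+\alpha q)}.
\]

\medskip
\noindent\textbf{Step 1}: \emph{A bound on $\Lambda$ for any covering numbers.} Define $p,\bar s,r$ by $1/p=1-\alpha$, $1/\bar s=\gamma-\alpha$ and $1/r=1-\gamma$. Then $p=\min\{1+\epsilon,2\}$, $\bar s\le s$, $r\ge2$ and $1/p=1/\bar s+1/r$. Let $(h_j)$ be hidden, with supports $E_j=\{h_j\ne0\}$. By \eqref{Kp}, conditioning on $X$, and H\"older's inequality,
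\[
\nr{h_j}^2\le u_j^\alpha\|vh_j\|_p\le u_j^\alpha\|v\I_{E_j}\|_{\bar s}\|h_j\|_r\le u_j^\alpha\|v\I_{E_j}\|_{\bar s}\,\eta_{j-1}^{2\gamma-1}\nr{h_j}^{2-2\gamma},
\]
with $0^0=1$. Hence $\nr{h_j}^2\le(u_j\eta_{j-1}^{q_\star})^\beta\|v\I_{E_j}\|_{\bar s}^{1/\gamma}$. If $\beta<1$, the last factor equals $(\int_{E_j}v^{\bar s}d\rho_X)^{1-\beta}$, and we sum over $j\le l$ by H\"older's inequality. If $\beta=1$, that factor is at most $v_0^{1/\gamma}$. The levels $j>l$ contribute at most $\eta_l^2$ in total. So for every $0\le l\le J$,
\begin{equation}\label{Lam}
\Lambda\le v_0^{1/\gamma}\Big(\sum_{j=0}^lu_j\eta_{j-1}^{q_\star}\Big)^\beta+\eta_l^2.
\end{equation}

\medskip
\noindent\textbf{Step 2}: \emph{The upper bound.} Assumption~\ref{cap} gives $\eta_j\le(c/k_j)^{1/q}$ for $j\ge0$. It also forces $\cN(\cH,(2c)^{1/q})=1$, so $\Delta\lesssim1$. Let $l$ be the least index with $k_l\ge m$. Then $\eta_l^2\lesssim m^{-2/q}$, and $k_j<2m$ for $1\le j\le l$. Therefore
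\[
\sum_{j=0}^lu_j\eta_{j-1}^{q_\star}\lesssim\frac tn+\frac1n\sum_{j=1}^lk_j^{1-q_\star/q}\lesssim\frac tn+
\begin{cases}
1/n,&q<q_\star,\\
(\log n)/n,&q=q_\star,\\
m^{1-q_\star/q}/n,&q>q_\star.
\end{cases}
\]
Since $(m^{1-q_\star/q}/n)^\beta=m^{-2/q}$, \eqref{Lam} gives $\Lambda\lesssim R$. Similarly,
\[
\Gamma\lesssim\frac tn+\frac1n\sum_{j=1}^Jk_j^{1-2/q}\lesssim\frac tn+\frac{\log n}n+n^{-2/q}\lesssim R,
\]
because $2\alpha/(1+\alpha q)<\min\{1,2/q\}$.

\medskip
\noindent\textbf{Step 3}: \emph{A family of examples.} Pick distinct points $z_1,\dots,z_{2n}$, and let
\[
\cH=\Big\{\sum_{k=1}^{2n}\omega_k(c/k)^{1/q}\varphi_{z_k}:\omega\in\{0,1\}^{2n}\Big\}.
\]
Here $\log_2\cN(\cH,\eta)$ is the number of $k\le2n$ with $k<c\eta^{-q}$, so Assumption~\ref{cap} holds. We have $\eta_{-1}=c^{1/q}$. For $1\le j\le J$ we have $4\le k_j<2n$ and $\lfloor k_j\rfloor\log2>k_{j-1}$, so $\eta_{j-1}\ge(c/k_j)^{1/q}$.

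Take a set $I$ of levels, masses $a_j\ge u_j$ with $\sum_{j\in I}a_j\le1$, and heights $0<b_j\le\eta_{j-1}$. Put mass $a_j$ at distinct points $x^j$, and put the rest at one more point, where $Y=0$. At $x^j$, let $Y$ be symmetric with the following law.
\begin{itemize}
\item If $\epsilon\ge1$, let $|Y|=b_j\sqrt{a_j/u_j}$, and take $\theta_j=\sqrt{u_j/a_j}\,\I_{\{X=x^j\}}$.
\item If $\epsilon<1$, let $|Y|=b_ja_j/u_j$ with probability $u_j/a_j$ and $Y=0$ otherwise, and take $\theta_j=\I_{\{X=x^j,\,Y\ne0\}}$.
\end{itemize}
In both cases $f^\star=0\in\cH$ and $\E\theta_j^2=u_j$. The function $h_j=b_j\I_{\{x^j\}}$ satisfies $\E(|\xi h_j|\theta_j)=a_jb_j^2=\nr{h_j}^2$. With $h_j=0$ for $j\notin I$, the family is hidden, and
\[
\Lambda\ge\sum_{j\in I}a_jb_j^2,\qquad v(x^j)=b_j(a_j/u_j)^\alpha.
\]

\medskip
\noindent\textbf{Step 4}: \emph{The three terms of $R$.} Let $b=\min\{c^{1/q},v_0/2\}$. Each choice below has $b_j\le\eta_{j-1}$ and $\|v\|_s\le2b\le v_0$.

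For the first term take $I=\{0\}$. If $\alpha+1/s\ge1/2$, let $a_0=u_0^\beta$ and $b_0=b$. Otherwise $\beta=2\alpha$, and we let $a_0=1$ and $b_0=bu_0^\alpha$. In both cases $\|v\|_s=b$ and $\Lambda\ge b^2(t/n)^\beta$.

For the second term take $I=\{j\}$, where $j$ is the least index with $k_j\ge m/2$. Either $j=0$ or $k_j<m$, so $u_j\le1$. Let $a_j=1$ and $b_j=bm^{-1/q}$. Then $\|v\|_s=b(m/k_j)^\alpha\le2b$ and $\Lambda\ge b^2m^{-2/q}$.

For the third term let $q=q_\star$. Then $\gamma=\alpha+1/s>1/2$, so $s<\infty$ and $\beta<1$. If $t\ge\log n$ or $n$ is bounded, the first term already dominates. Otherwise put $\kappa=\frac14\min\{\beta q,1-\beta\}$ and $I=\{j\ge1:k_j\le n^\kappa\}$. For large $n$, $L:=|I|\asymp\log n$. Take
\[
b_j=bk_j^{-1/q},\qquad a_j=k_j^{2/q}n^{-\beta}L^{\beta-1}.
\]
For large $n$ we have $\sum_ja_j\le L^\beta n^{-\beta/2}\le1$ and $a_j\ge n^{-\beta}/L\ge n^{\kappa-1}\ge u_j$. The identity $1+\alpha q=2\gamma$ gives
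\[
a_j^{1/s}v(x^j)=b_ja_j^\gamma u_j^{-\alpha}=bL^{-1/s}.
\]
Hence $\|v\|_s=b$ and $\Lambda\ge b^2(L/n)^\beta\gtrsim((\log n)/n)^\beta$.\qed

\end{document}
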